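# What Distributed Robust Principal Component Analysis Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the messages of DCF-PCA, the consensus-factorization algorithm for distributed robust PCA, reveal about a client's data. Without the sparse term they reveal only the Gram matrix. With a sparse term of weight $\lambda$, we prove that the client's reply map determines the Gram matrix and, up to sign and order, every column $x$ with $\|x\|_2+\|x\|_\infty>2\lambda$. It determines nothing else. Leakage also occurs when everyone follows the protocol. For generic data and one local step, the broadcasts of a run with an identifiable limit determine, up to a common sign, the clean entries of every column that has its own nonempty set of outlier positions. Finally, we give a noise-tolerant extraction algorithm for columns with an entry above $\lambda$, and an exponential lower bound for columns with small entries.

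## 1 Introduction

Robust principal component analysis (RPCA) splits a matrix $M\in\mathbb R^{m\times n}$ into a low-rank part $L$ and a sparse part $S$ [1, 2]. Writing $L=UV^T$ with $U\in\mathbb R^{m\times r}$ leads to the problem [3]

$$\min_{U,V,S}\ \frac12\|UV^T+S-M\|_F^2+\frac\rho2\left(\|U\|_F^2+\|V\|_F^2\right)+\lambda\|S\|_1. \tag{1}$$

Chu [4] proposed DCF-PCA for the case in which the columns of $M$ belong to different clients. Only $U$ is exchanged, and [4] argues on this basis that private data stay secret. The closest known results on leakage are the following.

- **Federated PCA.** Wang, Liu and Zhang [5, Proposition 2] show that federated subspace iteration reveals the Gram matrix $M_iM_i^T$ of each client. Its messages do not change under $M_i\mapsto M_iO$ with $O$ orthogonal, so in general they do not identify individual columns.
- **Federated matrix factorization.** Chai et al. [6] recover a user's ratings from two consecutive gradients. There each message comes from a single record.
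- **Neural networks.** A malicious server can separate records in an aggregated gradient by placing thresholds in the model [7], or by moving them over several rounds [8].

Those works give attacks. We look for an exact description: *which data matrices produce the same messages?* The answer shows that the sparse term, which makes the algorithm robust, also exposes individual records, however many are aggregated.

Section 2 defines the problem and gives an extraction algorithm. Section 3 characterizes the leakage under arbitrary broadcasts and in honest runs, and then bounds the number of rounds. Section 4 gives an example. Complete proofs are in the appendix.

## 2 Leakage in Distributed Robust Principal Component Analysis

### 2.1 Problem Definition

Client $i\in[E]$ holds a block $M_i\in\mathbb R^{m\times n_i}$ of $M=[M_1\ \cdots\ M_E]$. Dimensions and hyperparameters are public. Dividing $M,S,\lambda$ by $\rho$ and $U,V$ by $\sqrt\rho$, and multiplying the learning rate by $\rho$, we may take $\rho=1$. For a column $x$ and a matrix $A$, put

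$$\phi_x(U)=\min_{v,s}\ \frac12\|Uv+s-x\|_2^2+\frac12\|v\|_2^2+\lambda\|s\|_1,\qquad f_A=\sum_{x\text{ column of }A}\phi_x. \tag{2}$$

The local objectives are $g_i(U)=f_{M_i}(U)+\frac{n_i}{2n}\|U\|_F^2$, and $g=\sum_i g_i$.

**Messages.** The server broadcasts $U$. Client $i$ takes $K$ gradient steps on $g_i$ with learning rate $\eta$ and returns the result $\Psi_i(U,\eta)$. The next broadcast is the average of the replies. As in the analysis of [4], the inner problem (2) is solved exactly. With $\beta=1+\|M\|_F^2$, Appendix A.1 gives

$$\left\|\frac{U-\Psi_i(U,\eta)}{\eta K}-\nabla g_i(U)\right\|_F\le\left((1+\eta\beta)^{K-1}-1\right)\|\nabla g_i(U)\|_F. \tag{3}$$

**Indistinguishability.** Two matrices $A,A'$ of the same size are *indistinguishable* if they give the same reply for every $U$ and every admissible $\eta$. For $K=1$ a single learning rate suffices. For $K>1$ we assume that the admissible rates accumulate at zero, as in the schedule $\eta_0/\sqrt t$ of [4]. By (3), indistinguishability means $\nabla f_A\equiv\nabla f_{A'}$.

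**Secure aggregation.** An observer who sees only the averaged replies [9] obtains $\nabla f_M$ in the same way. Our results therefore also apply to the pooled matrix.

### 2.2 Extraction algorithm via coordinate probes

Let $\psi_\tau$ clip each coordinate to $[-\tau,\tau]$, and measure the data in units with $\lambda=1$. For $U=\sqrt{\tau-1}\,e_ke_1^T$, the dual problem (7) in Appendix A.1 separates over coordinates and gives

$$-\nabla f_A(U)e_1=\sqrt{\tau-1}\left(\frac{a_k(\tau)}{\tau^2}e_k+\frac{b_k(\tau)}{\tau}\right), \tag{4}$$

where

$$a_k(\tau)=\sum_x\min(x_k^2,\tau^2),\qquad b_k(\tau)=\sum_x\psi_\tau(x_k)\,\psi_1(x-x_ke_k).$$

The breakpoints of $a_k$ locate the large entries of row $k$. The change in slope of $b_k$ identifies the column containing each entry. Differencing across thresholds is the idea of [7, 8]. Here the sparse term already supplies the thresholds.

> **Algorithm 1: Extraction via coordinate probes**
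>
> **Input:** $0<\delta\le1\le B$. Set $\tau_i=1+i\delta/5$ and $J=\min\{i\ge3:\tau_i\ge B\}$.
>
> 1. For each row $k$, use (4) to evaluate on demand
> $$c_i=\frac{a_k(\tau_{i+1})-a_k(\tau_i)}{\tau_{i+1}^2-\tau_i^2},\qquad w_i=\frac{b_k(\tau_{i+1})-b_k(\tau_i)}{\tau_{i+1}-\tau_i}.$$
> For $q=1,\dots,\operatorname{round}(c_2)$, find by bisection an index $2\le i<J$ with $c_i>q-\frac12\ge c_{i+1}$. Record $k$, the *tag* $e_k+w_{i-1}-w_{i+2}$, and the *magnitude*
> $$\left(\tau_i^2+a_k(\tau_{i+2})-a_k(\tau_i)-(q-1)(\tau_{i+2}^2-\tau_i^2)\right)^{1/2}.$$
> 2. Group the tags that agree up to sign within $\delta/2$ in $\ell_\infty$.
> 3. Take one tag from each group. For each row $k$ recorded in the group, replace entry $k$ of this tag by its sign times the recorded magnitude.
>
> **Return** the resulting columns.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Definition 1 (Exposed column).** A column $x$ is *exposed* if $\|x\|_2+\|x\|_\infty>2\lambda$. Otherwise it is *hidden*.

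**Definition 2 (Profile).** Let $(v,s)$ solve (2) at $U$. The *sign pattern* of $x$ is $\operatorname{sign}(s)$, and its *outlier set* is $C=\operatorname{supp}(s)$. Its *censored column* $y$ equals $x$ outside $C$ and $\lambda\operatorname{sign}(s)$ on $C$. The *profile* $G(A,U)$ is the family

$$G_C=\sum_{\text{columns with outlier set }C}yy^T,\qquad C\subseteq[m].$$

Let $D_C$ be the diagonal projector onto the coordinates outside $C$. For any family $G=(G_C)$ of symmetric matrices, set

$$R_C(U)=U(I+U^TD_CU)^{-1}U^T,\qquad h_G(U)=-\frac12\sum_C\langle G_C,R_C(U)\rangle.$$

### 3.2 Leakage Analysis

The first two lemmas show that, where sign patterns are constant, the replies carry exactly the profile. Lemmas 1–4 are proved in Appendix B.1.

**Lemma 1.** *At every $U$, each column satisfies $Uv=R_C(U)y$. Moreover, $\nabla f_A(U)=\nabla h_G(U)$ for $G=G(A,U)$.*

**Lemma 2.** *If $\langle\nabla h_G(U),U\rangle=0$ on a nonempty open set, then $G=0$.*

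**Theorem 1.** *Let $r\ge1$ and $K\ge1$. Two matrices $A,A'$ of the same size are indistinguishable if and only if*

1. *$AA^T=A'A'^T$, and*
2. *they have the same exposed columns, counted with multiplicity, up to sign and order.*

*Proof Sketch.* A hidden column has no outlier at any $U$, so it contributes only through $xx^T$. An exposed column changes its outlier set somewhere, and the profile jumps there. We find a crossing at which other columns cannot cancel this jump. See Appendix B.2.

**Remark.** The theorem needs no genericity, separation or rank assumption. Every column that DCF-PCA could ever mark as corrupted is exposed. The messages are guaranteed to depend only on the Gram matrix in the regime where $S$ is identically zero.

### 3.3 Honest Run Analysis

Theorem 1 allows arbitrary broadcasts. We now consider a single run in which everyone follows the protocol.

Each $U$ gives a decomposition $(L,S)$ of $M$ through (2). Let $\mathcal T$ be the tangent space at $L$ to the matrices of the same rank. Let $\Omega$ be the space of matrices supported on $\operatorname{supp}(S)$. Orthogonal projections are denoted by $P$.

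**Assumption 1 (Identifiable decomposition).** The matrix $L$ has rank $r$, and

$$\|P_{\mathcal T}P_\Omega\|<\tfrac12,\qquad\max_{k,j}\|P_{\mathcal T}(e_ke_j^T)\|_F<\tfrac12.$$

Also, $n\ge m$ and each row of $S$ has at most $\frac34(n-m)$ nonzero entries.

The displayed inequalities are the usual transversality condition and a weak form of incoherence [1, 2]. The last condition is mild in the regime $n\gg m$ emphasized in [4].

**Lemma 3.** *For almost every $M$, the following holds at every critical point $U$ of $g$ whose decomposition satisfies Assumption 1. All sign patterns are constant near $U$, and the Hessian of $g$ on*

$$\mathcal H_U=\{\dot U:U^T\dot U\text{ is symmetric}\}$$

*has distinct nonzero eigenvalues.*

**Lemma 4.** *Let $\nu\in(0,1)^k$ be such that the numbers $\nu^\alpha$, $\alpha\in\mathbb N_0^k$, are distinct. Let $\mathcal F$ be a $d$-dimensional space of real-analytic functions on an open cube centered at zero. Fix distinct integers $t_1,\dots,t_d\ge0$. For almost every $\xi$ in the cube, no nonzero member of $\mathcal F$ vanishes at all the points $\operatorname{diag}(\nu)^{t_b}\xi$.*

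Lemma 4 is a form of a known principle: multiplicatively independent eigenvalues produce Zariski-dense orbits (compare [10]). The main work is Lemma 3, which makes this principle available for RPCA.

**Theorem 2.** *Let $K=1$. The following holds for almost every $M$, all but countably many constant learning rates $\eta\in(0,E/\beta)$, and almost every $U^{(0)}$.*

*The iterates $U^{(t)}$ converge to a critical point $U^\infty$. If its decomposition satisfies Assumption 1, there is a round $t_0$ with the following properties. Let $A$ be $M$ or any $M_i$, let $p$ be its number of columns, and put $G^\infty=G(A,U^\infty)$ and $N=pm(m+1)$.*

1. *For every $t\ge t_0$, we have $\nabla f_A(U^{(t)})=\nabla h_{G^\infty}(U^{(t)})$.*
2. *Suppose $A'\in\mathbb R^{m\times p}$ gives the same gradients as $A$ in some $N$ rounds $t\ge t_0$, and its sign patterns do not vary among those rounds. Then its profile in those rounds is $G^\infty$.*

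*Any $3^{mp}N$ rounds after $t_0$ therefore determine $G^\infty$, with no restriction on the candidate matrices.*

*Proof Sketch.* By Lemma 3, the dynamics of $UU^T$ near the limit can be linearized analytically with independent eigenvalues. Lemma 4 turns agreement along the run into agreement on an open set, and Lemma 2 gives the profile. See Appendix B.3.

**Remark.** For $k\in C$, the number of columns with outlier set $C$ is $(G^\infty_C)_{kk}/\lambda^2$. When it is one, $G^\infty_C=yy^T$ gives all clean entries of that column up to one sign. It also gives the private low-rank column $R_C(U^{(t)})y$.

If the run finds the support of an independent Bernoulli corruption of density $\kappa\le\frac12$, this applies to every column, outside an event of probability at most $n^2(1-\kappa)^m$. For $A=M$, the observer needs only the broadcasts, which every client receives. By part 1, the late rounds keep the magnitudes of the corrupted entries secret.

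### 3.4 Complexity Analysis

Theorems 1 and 2 concern exact information. We now bound the rounds and precision needed by a server that chooses its broadcasts.

**Upper bound.** Take $\lambda=1$, and call a column *large* if $\|x\|_\infty>1$.

**Assumption 2 (Separation).** All entries of $A$ have absolute value at most $B$. In each row, the entries with absolute value above $1$ have absolute values at least $\delta$ from each other and from $1$. Any two large columns satisfy $\|\psi_1(x)\pm\psi_1(x')\|_\infty\ge\delta$ for both signs.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $A\in\mathbb R^{m\times p}$ satisfy Assumption 2, and let $\nabla f_A$ be observed with entrywise error at most $\epsilon\le c\,\delta^{5/2}B^{-2}$. Algorithm 1 uses $O(mp\log(2B/\delta))$ rounds and polynomially many operations. It returns all large columns, up to sign and order, with entrywise error $O(B^2\delta^{-3/2}\epsilon)$.*

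By (3), the theorem applies for every $K$ if the server can choose a small learning rate.

**Lower bound.** The restriction to large columns cannot simply be dropped.

**Theorem 4.** *Let $A=\omega\lambda O$, where $\omega>2$ and $O\in\mathbb R^{m\times m}$ is Haar orthogonal. All columns of $A$ are exposed. Nevertheless, for every $r$, $K$ and adaptive randomized server, the transcript of $T$ rounds equals a transcript independent of $O$ with probability at least*

$$1-2TKm^2e^{-m/(2\omega^2)}.$$

Both theorems are proved in Appendix B.4.

## 4 A Worked Example

The matrices

$$A=\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad A'=\begin{pmatrix}4&-3\\3&4\end{pmatrix}$$

both have Gram matrix $25I$, so non-robust PCA messages cannot distinguish them. For $\lambda=1$ and $U=\sqrt3e_1$, formula (4) gives the negative gradients $\sqrt3(\frac{25}{16},-\frac14)^T$ and $\sqrt3(\frac{25}{16},\frac14)^T$.

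Every column has $\|x\|_2+\|x\|_\infty=9$. By Theorem 1, the matrices are indistinguishable exactly when $\lambda\ge4.5$. For $4\le\lambda<4.5$ they are distinguishable although no entry exceeds $\lambda$.

## 5 Conclusions

We have determined exactly which data matrices give the same DCF-PCA replies, and what the late rounds of a generic honest run contain. Keeping $V_i$ and $S_i$ local does not protect individual records, even with secure aggregation. The honest-run theorem assumes exact arithmetic, $K=1$, a constant learning rate and Assumption 1. We do not give an efficient passive attack or extend that theorem to $K>1$.

## A Omitted Preliminaries

### A.1 Dual Problem

Convex duality gives

$$\phi_x(U)=\max_{\|z\|_\infty\le\lambda}\ \langle z,x\rangle-\frac12z^T(I+UU^T)z. \tag{7}$$

The primal and dual optimizers are unique and continuous in $U$. The optimality conditions and Danskin's theorem give

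$$z=x-Uv-s=\psi_\lambda(x-Uv),\qquad v=U^Tz,\qquad\nabla\phi_x(U)=-zv^T. \tag{8}$$

Thus $z$ and $s$ depend on $U$ only through $UU^T$, and

$$s=0\iff\|(I+UU^T)^{-1}x\|_\infty\le\lambda. \tag{9}$$

Since $\frac12\|z\|_2^2+\frac12\|v\|_2^2\le\phi_x\le\frac12\|x\|_2^2$, we may restrict $v$ in (2) and $z$ in (7) to norm at most $\|x\|_2$. Then $\phi_x-\frac12\|x\|_2^2\|U\|_F^2$ is a minimum of concave functions, and $\phi_x+\frac12\|x\|_2^2\|U\|_F^2$ is a maximum of convex functions. So $\nabla\phi_x$ is $\|x\|_2^2$-Lipschitz, and $\nabla g_i$ and $\nabla g$ are $\beta$-Lipschitz.

By induction, the gradient after $k$ local steps differs from $\nabla g_i(U)$ by at most $((1+\eta\beta)^k-1)\|\nabla g_i(U)\|_F$. Averaging over $k<K$ proves (3).

### A.2 Additional Lemmas

We use four published facts.

- **Convergence [11, Theorem 3.2].** Let a semi-algebraic function be bounded below and have a $\beta$-Lipschitz gradient. Every bounded gradient descent sequence with constant step below $1/\beta$ converges to a critical point.
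- **Stable manifolds [12].** Suppose a smooth local diffeomorphism has a hyperbolic fixed point with an eigenvalue of modulus above one. Every orbit converging to it eventually lies in a fixed submanifold of positive codimension.
- **Poincaré linearization [13, §25].** Suppose a real-analytic map has a fixed point whose eigenvalues $\nu_a$ lie in $(0,1)$ and satisfy $\nu_a\ne\nu^\alpha$ for $|\alpha|\ge2$. The map is locally real-analytically conjugate to its linear part.
- **Spherical caps [14, Lemma 2.2].** If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $\|a\|_2\le1$, then $\Pr(|\langle a,w\rangle|>t)\le2e^{-mt^2/2}$.

**Lemma 5.** *Let $Q$ be an invertible matrix. Let $\ell(d)$ be a diagonal matrix whose diagonal entries are nonzero, pairwise non-proportional linear forms in $d$. For almost every $d$, the eigenvalues of $Q\ell(d)$ are distinct and nonzero.*

*Proof.* The polynomial $\chi(\mu,d)=\det(\mu I-Q\ell(d))$ is homogeneous and monic in $\mu$. Moreover, $\chi(0,d)=\pm\det Q\det\ell(d)$ is nonzero and squarefree.

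Suppose its discriminant in $\mu$ vanishes identically. By Gauss's lemma, $\chi$ has a factor $F^2$ with $F$ a polynomial of positive degree. As a factor of $\chi$, the polynomial $F$ is homogeneous. So $F(0,d)$ is nonzero, has positive degree, and its square divides $\chi(0,d)$. This is a contradiction. ∎

## B Proofs

### B.1 Deferred Proofs of Lemmas

**Lemma 1.**

*Proof.* By (8), $z=y-D_CUv$ and $v=U^Tz$. Hence $v=(I+U^TD_CU)^{-1}U^Ty$, which gives the first claim. The same $v$ attains the minimum in

$$-\tfrac12y^TR_C(U)y=\min_v\left(-\langle y,Uv\rangle+\tfrac12\|v\|_2^2+\tfrac12\|D_CUv\|_2^2\right).$$

With $y$ and $C$ fixed, the gradient of this function is $-(y-D_CUv)v^T=\nabla\phi_x(U)$. Sum over the columns. ∎

**Lemma 2.**

*Proof.* The function $h_G$ is analytic on $\mathbb R^{m\times r}$, so the identity holds everywhere. Thus $h_G$ is constant along rays, and $h_G\equiv h_G(0)=0$. Taking $U=\sqrt\tau\,we_1^T$ gives

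$$\sum_C\frac{w^TG_Cw}{1+\tau\|D_Cw\|_2^2}=0\qquad(\tau>0).$$

For almost every $w$, the numbers $\|D_Cw\|_2^2$ are distinct. The functions $(1+\tau\|D_Cw\|_2^2)^{-1}$ of $\tau$ are then linearly independent. So $w^TG_Cw=0$ for almost every $w$, and $G_C=0$. ∎

**Lemma 3.**

*Proof.* There are finitely many sign patterns. Fix one, $\sigma=\operatorname{sign}(S)$, that occurs in some pair satisfying Assumption 1. This fixes $\Omega$. Put $\mathcal W=(\mathcal T+\Omega)^\perp$. Its elements are the stress matrices of matrix completion [15].

*Step 1: Two consequences of Assumption 1.* First, $e=e_ke_j^T\notin\mathcal T+\Omega$ whenever $\sigma_{kj}=0$. Otherwise $e+S'\in\mathcal T$ for some $S'\in\Omega$, and

$$\sqrt{1+\|S'\|_F^2}=\|P_{\mathcal T}(e+S')\|_F<\tfrac12(1+\|S'\|_F),$$

which is impossible.

Second, $\mathcal W$ contains a matrix of rank $m-r$. Take $W\in\mathcal W$ of maximal rank, and suppose its rank is smaller. There is a unit vector $q$, orthogonal to the columns of $L$, with $q^TW=0$. The space $\mathcal K=\ker W\cap\ker L$ has dimension at least $n-m+1$.

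For $w\in\mathcal K$ and $W'\in\mathcal W$ we have $q^TW'w=0$, since otherwise $W+tW'$ would have larger rank for small $t\neq0$. Thus $Y=qw^T$ lies in $(\mathcal T+\Omega)\cap\mathcal T^\perp$, and $Y=P_{\mathcal T^\perp}S'$ for some $S'\in\Omega$. Now

$$\|Y\|_F^2\ge\tfrac34\|S'\|_F^2,\qquad\|Y\|_F^2=\langle Y,S'\rangle\le\|P_\Omega Y\|_F\|S'\|_F.$$

Hence $\|P_\Omega Y\|_F^2\ge\frac34\|Y\|_F^2$. Summing over an orthonormal basis of $\mathcal K$ gives the contradiction

$$\tfrac34(n-m+1)\le\sum_{\sigma_{kj}\ne0}q_k^2\le\tfrac34(n-m).$$

*Step 2: Parametrizing critical points.* Let $Z$ have the dual optimizers $z_j$ as columns. At a critical point, $ZZ^TU=U$ and $V=Z^TU$, so $V^TV=U^TU$. The objective $g$ is invariant under right multiplication by orthogonal matrices. We may therefore write

$$U=\hat U\Sigma^{1/2},\qquad V=\hat V\Sigma^{1/2},\qquad\Sigma=\operatorname{diag}(d)\succ0,$$

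where $\hat U,\hat V$ have orthonormal columns. Then $M=\hat U\Sigma\hat V^T+S+Z$, and $Z$ lies in

$$\mathcal A=\{Z:P_{\mathcal T}Z=\hat U\hat V^T,\ P_\Omega Z=\lambda\sigma\}.$$

When $\mathcal T\cap\Omega=\{0\}$, this is a nonempty affine space with direction $\mathcal W$.

Let $\mathcal P$ be the manifold of all tuples $(\hat U,\hat V,Z,d,S)$ with $\mathcal T\cap\Omega=\{0\}$, $Z\in\mathcal A$, $d>0$ and $S\in\Omega$. The variables $(\hat U,\hat V,d)$ contribute $r(m+n-r)=\dim\mathcal T$ dimensions. Hence

$$\dim\mathcal P=\dim\mathcal T+\dim\mathcal W+\dim\Omega=mn.$$

The smooth map from $\mathcal P$ to $M$ therefore sends null sets to null sets. By Fubini's theorem, we may discard null sets of $(\hat U,\hat V)$, then of $Z$, and then of $d$.

*Step 3: Generic $(\hat U,\hat V)$.* We claim that for almost every pair, $\mathcal W$ contains a matrix with $m-r$ distinct nonzero singular values.

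Take $W$ from Step 1 and a set $I$ of $m-r$ independent rows. Lemma 5 with $Q=(WW^T)_{II}$ gives a diagonal matrix $\Gamma$, supported on $I$, such that $\Gamma W$ has $m-r$ distinct nonzero singular values. Perturb $\Gamma$ slightly to make it invertible. Replacing $L$ by $\Gamma^{-1}L$ replaces $\mathcal T$ by $\Gamma^{-1}\mathcal T$. Since $\Gamma\Omega=\Omega$, the new tangent space is still transversal to $\Omega$, and the new $\mathcal W$ contains $\Gamma W$. This gives one suitable pair.

Keep $\Gamma W$ fixed and put $W'=P_{\mathcal W}(\Gamma W)$. This is a rational function of $(\hat U,\hat V)$, with denominator $\det(P_\Omega P_{\mathcal T^\perp}P_\Omega|_\Omega)$. Write the characteristic polynomial of $W'W'^T$ as $\mu^r\chi(\mu)$. After clearing denominators, $\chi(0)\operatorname{disc}\chi$ is an analytic function on the product of the two Stiefel manifolds. This product is connected because $r<m\le n$, where $r<m$ follows from Assumption 1. The function is nonzero at one point, hence almost everywhere.

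*Step 4: Generic $Z$.* Fix such a pair and such a matrix $W'$. Every $Z\in\mathcal A$ satisfies $ZZ^T\hat U=\hat U$. Let $\zeta_{r+1},\dots,\zeta_m$ be the eigenvalues of $ZZ^T$ on the orthogonal complement of $\hat U$.

For $Z+tW'$ with $t$ large, these eigenvalues are distinct and different from $1$. This condition is the nonvanishing of a polynomial, so it holds for almost every $Z\in\mathcal A$.

If $e_ke_j^T\notin\mathcal T+\Omega$, then $Z_{kj}$ is nonconstant on $\mathcal A$, so we may also assume $|Z_{kj}|\ne\lambda$. By Step 1, at a critical point satisfying Assumption 1 no entry of $M-L$ then has absolute value $\lambda$. The sign patterns are therefore locally constant.

*Step 5: Generic $d$.* Let $X=UU^T$ and $F_j=\{k:\sigma_{kj}=0\}$. With the pattern fixed, $z_j$ is constant outside $F_j$ and satisfies $((I+X)z_j)_{F_j}=(x_j)_{F_j}$. Put $\dot X=\dot UU^T+U\dot U^T$. Differentiating $\nabla g=U-ZZ^TU$ gives

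$$\nabla^2g[\dot U,\dot U]=\langle\dot U,(I-ZZ^T)\dot U\rangle+\mathcal Q_d(\dot X), \tag{10}$$

where

$$\mathcal Q_d(Y)=\sum_j(Yz_j)_{F_j}^T\left((I+X)_{F_jF_j}\right)^{-1}(Yz_j)_{F_j}.$$

We use (10) to define a quadratic form on $\mathcal H_U$ at every point of $\mathcal P$.

Extend the columns $q_1,\dots,q_r$ of $\hat U$ to an orthonormal eigenbasis of $ZZ^T$, and put $\zeta_b=1$ for $b\le r$. An orthonormal basis of $\mathcal H_U$ is indexed by pairs with $a\le r$ and $a\le b\le m$:

$$\dot U_{ab}=\begin{cases}\dfrac{\sqrt{d_a}\,q_be_a^T+\sqrt{d_b}\,q_ae_b^T}{\sqrt{d_a+d_b}},&a<b\le r,\\[2mm]q_be_a^T,&\text{otherwise.}\end{cases}$$

Set $\ell_{ab}=d_a+d_b$ in the first case and $\ell_{ab}=d_a$ in the second. The direction $\dot U_{ab}$ gives $\dot X=\sqrt{\ell_{ab}}\,Y_{ab}$, where $Y_{ab}=q_aq_b^T+q_bq_a^T$. Thus (10) has matrix

$$H(d)=H_0+\ell(d)^{1/2}Q(d)\ell(d)^{1/2}. \tag{11}$$

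Here $H_0=\operatorname{diag}(1-\zeta_b)$, $\ell=\operatorname{diag}(\ell_{ab})$, and $Q(d)$ is the Gram matrix of the $Y_{ab}$ for $\mathcal Q_d$.

The matrix $Q(d)$ is rational in $d$, with no poles for $d\ge0$. It is also positive definite there. Indeed, if $Y$ is in the span of the $Y_{ab}$, then $YZ\in\mathcal T$. If also $\mathcal Q_d(Y)=0$, then $YZ\in\Omega$, so $YZ=0$. Hence $Y\hat U=YZ\hat V=0$, which forces $Y=0$.

The eigenspaces of $H_0$ are the block $\{b\le r\}$ and one block for each $b>r$. Within each block, the forms $\ell_{ab}$ are pairwise non-proportional. By Lemma 5, we can choose $d>0$ so that every diagonal block of $\ell(d)^{1/2}Q(0)\ell(d)^{1/2}$ has distinct nonzero eigenvalues. Since

$$H(\varepsilon d)=H_0+\varepsilon\,\ell(d)^{1/2}Q(0)\ell(d)^{1/2}+O(\varepsilon^2),$$

first-order perturbation of symmetric matrices shows that $H(\varepsilon d)$ has distinct nonzero eigenvalues for small $\varepsilon>0$.

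Finally, $H(d)$ is similar to $H_0+Q(d)\ell(d)$. Its determinant and discriminant are thus rational functions of $d$. Neither vanishes identically, so both are nonzero for almost every $d$. ∎

**Remark.** Theorem 2 is not vacuous. Suppose $(L,S)$ satisfies Assumption 1 and has a dual certificate $Z\in\mathcal A$ with $\|Z\|_2\le1$ and $|Z_{kj}|<\lambda$ off the support. Such certificates are constructed in [2] for sufficiently incoherent $L$, sufficiently sparse $S$ and suitable $\lambda$. For $M=L+S+Z$, the corresponding $U$ is critical and (11) is positive definite. By the implicit function theorem, open sets of data and initializations then have limits satisfying Assumption 1.

**Lemma 4.**

*Proof.* Order the monomials $\xi^\alpha$ by decreasing $\nu^\alpha$. This is a well-ordering compatible with multiplication. By elimination, $\mathcal F$ has a basis $F_1,\dots,F_d$ whose Taylor series begin with distinct monomials $\xi^{\alpha_1},\dots,\xi^{\alpha_d}$. In

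$$\det\left(F_a(\operatorname{diag}(\nu)^{t_b}\xi)\right)_{a,b},$$

the coefficient of $\xi^{\alpha_1+\dots+\alpha_d}$ is $\det((\nu^{\alpha_a})^{t_b})_{a,b}$. This number is nonzero, because a nonzero polynomial with at most $d$ terms has at most $d-1$ positive roots. The displayed analytic function is therefore nonzero almost everywhere. ∎

### B.2 Proof for Theorem 1

*Proof.* By homogeneity of $f_A$ in $(A,\lambda)$, take $\lambda=1$.

**Sufficiency.** Since $0\prec(I+UU^T)^{-1}\preceq I$,

$$\left\|(I+UU^T)^{-1}x-\tfrac12x\right\|_2\le\tfrac12\|x\|_2.$$

Hence $\|(I+UU^T)^{-1}x\|_\infty\le\frac12(\|x\|_\infty+\|x\|_2)$. By (9), a hidden column never has an outlier, and $\phi_x(U)=\frac12x^T(I+UU^T)^{-1}x$.

The two conditions of the theorem imply that the hidden columns of $A$ and $A'$ have equal Gram matrices. Since $\phi_{-x}=\phi_x$, we get $f_A=f_{A'}$.

**Necessity.** Let $c_x$ be the multiplicity of $\pm x$ in $A$ minus its multiplicity in $A'$. Let $\mathcal X$ contain one representative of each class $\pm x\ne0$ with $c_x\ne0$. We use only broadcasts $U=ue_1^T$, which reduces the problem to $r=1$. Put

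$$\Delta_C(u)=\sum_{x\in\mathcal X\text{ with outlier set }C\text{ at }u}c_x\,yy^T.$$

The sign patterns divide $\mathbb R^m$ into finitely many semi-algebraic sets, whose interiors have dense union. On each interior, Lemmas 1 and 2 give $\Delta_C=0$. Consequently,

$$\Delta_C(u)=0\quad\text{whenever }\Delta_C\text{ is constant near }u. \tag{12}$$

Suppose $\mathcal X$ contains an exposed column.

*Case 1: Some exposed $x\in\mathcal X$ has $\|x\|_\infty\ne1$.* Write $u=\sqrt{\theta/(1-\theta)}\,w$ with $\|w\|_2=1$ and $0<\theta<1$. By (9), a column $x'$ has no outlier exactly when

$$\|x'-\theta\langle w,x'\rangle w\|_\infty\le1. \tag{13}$$

For some $w$, the left side of (13) with $x'=x$ lies strictly on opposite sides of $1$ at $\theta=0$ and $\theta=1$:

- If $\|x\|_\infty>1$, take $w=x/\|x\|_2$.
- If $\|x\|_\infty<1$, the sphere with diameter $[0,x]$ contains a point $z$ with $\|z\|_\infty=\frac12(\|x\|_\infty+\|x\|_2)>1$. Take $w=(x-z)/\|x-z\|_2$, so that $x-\langle w,x\rangle w=z$.

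This property is open in $w$. Perturb $w$ so that $w_k\langle w,x'\rangle\ne0$ for all $k$ and all $x'\in\mathcal X$. Arrange also that any two of the finitely many quadratic forms

$$q_{x',k}(w)=\frac{w_k\langle w,x'\rangle}{x'_k-1}\qquad(x'\in\pm\mathcal X,\ x'_k\ne1)$$

agree at $w$ only if they agree identically.

By convexity in $\theta$, condition (13) for $x$ switches at some $\theta_0\in(0,1)$. If it switches there for a column $x'$, then, after choosing the sign of $x'$, we have $q_{x',k'}(w)=1/\theta_0$ for some $k'$. Let $k$ be such an index for $x$. Then $q_{x',k'}\equiv q_{x,k}$.

If $k'=k$, this says $x'/(x'_k-1)=x/(x_k-1)$. Coordinate $k$ gives $x'_k=x_k$, so $x'=x$. If $k'\ne k$, unique factorization shows that $x$ is a multiple of $e_{k'}$ and $x'$ is a multiple of $e_k$. So every other column that switches at $\theta_0$ is orthogonal to $x$.

The jump of $x^T\Delta_\emptyset x$ at $\theta_0$ is therefore $\pm c_x\|x\|_2^4\ne0$. However, every coordinate in (13) is a nonconstant affine function of $\theta$. For $\theta\ne\theta_0$ near $\theta_0$, no condition (13) holds with equality, so $\Delta_\emptyset$ is locally constant in $u$. By (12) it vanishes on both sides, a contradiction.

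*Case 2: Every exposed column in $\mathcal X$ has $\ell_\infty$ norm $1$.* Let $x$ be such a column and let $u$ be small. Since $|v|\le\|x\|_2$, outliers can occur only in $I_x=\{k:|x_k|=1\}$, and they have sign $x_k$. Thus $y=x$, and $v=\langle u,x\rangle/(1+\|D_Cu\|_2^2)$. The outlier set is

$$C=\{k\in I_x:x_ku_k\langle u,x\rangle<0\}.$$

Since $x$ is exposed, $\|x\|_2>1$, so $x^\perp$ is not a coordinate hyperplane. It also differs from $x'^\perp$ for every other exposed $x'\in\mathcal X$, because parallel vectors of equal norm agree up to sign.

Cross $x^\perp$ at a small point lying on none of those other hyperplanes. The outlier set of $x$ changes from $C$ to $I_x\setminus C\ne C$, and all other sign patterns stay fixed. So $\Delta_C$ is locally constant on each side and jumps by $\pm c_xxx^T\ne0$. This contradicts (12).

Thus all columns in $\mathcal X$ are hidden, which is condition 2. Now $\Delta_\emptyset\equiv AA^T-A'A'^T$, and (12) gives condition 1. ∎

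### B.3 Proof for Theorem 2

*Proof.* Put $\gamma=\eta/E<1/\beta$. The server iterates $\Phi(U)=U-\gamma\nabla g(U)$. The function $g$ is coercive and semi-algebraic, and it decreases along the run. By Appendix A.2, the run converges to a critical point. Also, $\Phi$ is bi-Lipschitz, so preimages of null sets are null.

Fix $M$ as in Lemma 3. The map $U\mapsto UU^T$ is an analytic submersion from the full-rank matrices onto the positive semidefinite matrices of rank $r$. Its fibers are the orbits of the orthogonal group, and $\mathcal H_U$ is the normal space of the fiber.

Near a critical point satisfying Assumption 1, $\Phi$ induces an analytic map of $X=UU^T$. Its eigenvalues at the fixed point are $\nu_a=1-\gamma\mu_a>0$, where the $\mu_a$ are the distinct nonzero eigenvalues of Lemma 3. These fixed points are isolated and do not depend on $\gamma$. So there are only countably many of them.

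For $\alpha\ne\alpha'$, the products $\nu^\alpha$ and $\nu^{\alpha'}$ are different polynomials in $\gamma$. After excluding countably many learning rates, all the $\nu^\alpha$ are distinct at each of these fixed points.

If some $\nu_a>1$, the stable manifold theorem shows that only a null set of initializations converges to that fixed point. Otherwise Poincaré's theorem gives analytic coordinates $\xi$ on a cube, in which the dynamics are $\xi\mapsto\operatorname{diag}(\nu)\xi$. Shrink the cube so that the sign patterns of $M$ are constant on it. Let $t_0$ be the first round in the cube. Part 1 follows from Lemma 1.

For a family $\mathcal C$ of subsets of $[m]$, let $\mathcal F_{\mathcal C}$ consist of the functions $\langle\nabla h_G(U),U\rangle$ with $G$ supported on $\mathcal C$. They are orthogonally invariant, so they are analytic functions of $\xi$. The dimension of $\mathcal F_{\mathcal C}$ is at most $|\mathcal C|m(m+1)/2$.

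Apply Lemma 4 to every $\mathcal C$ and every choice of times. Pull the exceptional sets back through $U\mapsto UU^T$ and all iterates of $\Phi$. This removes countably many null sets of initializations.

Now let $A'$ be as in part 2, with profile $G'$ in the given rounds. The family $G=G^\infty-G'$ is supported on at most $2p$ sets. So $\langle\nabla h_G(U),U\rangle$ belongs to a space $\mathcal F_{\mathcal C}$ of dimension at most $N$. By Lemma 1 it vanishes in $N$ rounds after $t_0$, and by Lemma 4 it vanishes on the cube. Lemma 2 gives $G=0$.

Finally, a candidate matrix has at most $3^{mp}$ sign patterns. Among $3^{mp}N$ rounds, its most frequent pattern occurs at least $N$ times. An observer can thus take any candidate consistent with those rounds and read off $G^\infty$ from that pattern. ∎

### B.4 Proofs for Theorems 3 and 4

**Theorem 3.**

*Proof.* All queried values of $\tau$ lie in $[1+\delta/5,2B]$. By (4), the errors in $a_k$ and $b_k$ are $O(B^2\delta^{-1/2}\epsilon)$. The errors in $c_i$ and $w_i$ are $O(B^2\delta^{-3/2}\epsilon)$, and we choose $c$ so that they are below $\delta/10$.

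An entry $x_k$ contributes a number in $[0,1]$ to the exact $c_i$. It contributes $0$ if $|x_k|\le\tau_i$ and $1$ if $|x_k|\ge\tau_{i+1}$. Thus $c_2$ counts the entries of absolute value above $1$, and $c_J=0$. Bisection therefore finds an index as required, even with errors, using $O(\log(2B/\delta))$ rounds.

At that index the exact values satisfy $c_i>q-1$ and $c_{i+1}<q$. So the $q$-th largest absolute value $|x_k|$ in the row lies in $(\tau_i,\tau_{i+2})$. It is the only one in $[\tau_{i-1},\tau_{i+3}]$, an interval of length $4\delta/5$. Consequently, for the exact values,

$$a_k(\tau_{i+2})-a_k(\tau_i)=(q-1)(\tau_{i+2}^2-\tau_i^2)+x_k^2-\tau_i^2,$$

$$e_k+w_{i-1}-w_{i+2}=\operatorname{sign}(x_k)\,\psi_1(x).$$

The recorded magnitudes and tags thus have the claimed accuracy, and each tag has error below $\delta/5$. Up to sign, tags of one column are within $2\delta/5$ of each other. Tags of different columns are more than $3\delta/5$ apart. The grouping is therefore correct, and the last step restores exactly the clipped entries. There are at most $mp$ bisections. ∎

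**Theorem 4.**

*Proof.* Each column has norm $\omega\lambda>2\lambda$, so it is exposed. Fix the server's randomness. Run the server against a reference client in which $f_A$ is replaced by

$$\tfrac12\omega^2\lambda^2\operatorname{tr}\left((I+UU^T)^{-1}\right).$$

This run does not depend on $O$, and it evaluates gradients at $TK$ points.

At each such point, the rows of $(I+UU^T)^{-1}$ have norm at most one. Each column of $O$ is uniform on the unit sphere. By the cap bound and a union bound, every entry of $(I+UU^T)^{-1}A$ has absolute value at most $\lambda$ at all $TK$ points, except with probability at most $2TKm^2e^{-m/(2\omega^2)}$.

On this event, (8), (9) and $AA^T=\omega^2\lambda^2I$ show that the true and reference gradients agree at all these points. By induction over the steps, the transcripts coincide. ∎
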